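# Linearizing $x$-flat two-input systems at an equilibrium can require an indecomposable endogenous compensator of dimension $n-2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the linearization of an $x$-flat two-input system can be split into small steps when no constant rank assumption is made. At generic points, it is known that one integrator per step is enough. We allow any finite sequence of steps, each of which adds or removes a smooth, local, endogenous compensator. For every $n\geq4$, we construct an analytic control-affine system with $n$ states, $x$-flat at an equilibrium, such that every sequence linearizing it at that equilibrium contains a step of dimension at least $n-2$. This is optimal, since a single step of dimension at most $n-2$ always suffices. The optimal examples involve a polynomial with algebraically independent coefficients. For odd $n\geq5$, we also give explicit, globally flat systems for which the corresponding number is exactly $n-3$.

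## 1. Introduction

In this paper, we prove a sharp lower bound on the compensators needed to linearize systems of the form
$$\Sigma:\ \dot x=f(x)+u_1g_1(x)+u_2g_2(x),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^2,$$
that are $x$-flat, that is, that have a flat output depending on the state only. Flatness is due to Fliess et al. (1995, 1999) and amounts to linearizability by endogenous dynamic feedback, see also Pomet (1995). The simplest such feedback is a prolongation, which puts one integrator in front of a control.

For two inputs and at generic points, prolongations are all one needs. Gstöttner et al. (2020, Corollary 4) linearize every $(x,u)$-flat two-input system by prolonging one suitably chosen control. Nicolau, Gstöttner and Respondek (2023), referred to below as NGR, show that three prolongations suffice for $x$-flat systems in dimension five, and they list the resulting normal forms. Nicolau et al. (2025, Section 4) prove that two-input flatness is equivalent to linearizability via successive one-fold prolongations. For triangular forms and for three inputs, see Hartl et al. (2025, 2026). These results rest on constant rank assumptions. Kaminski et al. (2018) study points at which flat outputs become singular. We consider points at which the flat output is regular but the rank assumptions may fail.

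One could hope to cover such points by adding a few elementary compensators to the prolongation, or by allowing compensators to be removed as well as added. The goal of this paper is to show that no collection of endogenous compensators of bounded dimension can do so, and to find the exact dimension needed for $x$-flat systems with $n\geq4$ states. It is $n-2$. In particular, without the rank assumption, the three prolongations of NGR have to be replaced by a three-dimensional compensator that, in general, cannot be assembled from smaller ones.

Section 2 contains the definitions and Section 3 the results, which are discussed in Section 4 and illustrated in Section 5. The proofs are in Section 6.

## 2. Flatness and width

By a system we mean $\Xi:\dot x=F(x,u)$, with $F$ of class $\mathcal C^\infty$, $u\in\mathbb R^2$ and $\operatorname{rk}\partial F/\partial u=2$. A point of $\Xi$ is a sequence $\mathbf x_0=(x_0,u_0,\dot u_0,\dots)$, and the *origin* is the zero sequence. Functions are smooth germs at $\mathbf x_0$ depending on finitely many of $x,u,\dot u,\dots$. The time-derivative is denoted by a dot or by $D$.

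**Definition 1.** $\Xi$ is *flat* at $\mathbf x_0$ if there is a pair of functions $\varphi=(\varphi_1,\varphi_2)$, called a *flat output*, such that $x$ and $u$ are smooth functions of finitely many $\varphi_i^{(k)}$. It is *$x$-flat* if one can take $\varphi=\varphi(x)$.

The $\varphi_i^{(k)}$ have independent differentials and can be used as local coordinates, see Pomet (1995) and Fliess et al. (1999). Let $s_1,s_2$ be minimal such that $x$ is a function of the $\varphi_i^{(k)}$ with $k<s_i$. The minimum of $s_1+s_2-n$ over all flat outputs at $\mathbf x_0$ is the *differential difference* $\operatorname{ddiff}(\Xi)$ at $\mathbf x_0$. The differential weight is $n+2+\operatorname{ddiff}(\Xi)$.

**Definition 2.** Two systems $\Xi$ and $\tilde\Xi$, each with a given point, are *equivalent* if the state and control of each are functions of the state, control and control derivatives of the other. The two substitutions must be mutually inverse, commute with $D$ and match the given points. If, moreover, $x$ is a function of $\tilde x$ only, then $\tilde\Xi$ is an *endogenous extension* of $\Xi$ of *dimension* $\dim\tilde x-\dim x$.

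In coordinates $\tilde x=(x,y)$, such an extension is $\Xi$ together with an endogenous compensator $\dot y=\alpha(x,y,\tilde u)$, $u=\beta(x,y,\tilde u)$. Static feedback transformations have dimension $0$ and one-fold prolongations have dimension $1$.

**Definition 3.** The *width* $\operatorname{wd}(\Xi)$ at $\mathbf x_0$ is the smallest $p$ for which there is a finite chain of systems with given points
$$\Xi=\Xi_0,\ \Xi_1,\ \dots,\ \Xi_l,$$
starting from $\mathbf x_0$, such that $\Xi_l$ is linear and controllable and, of any two consecutive systems, one is an endogenous extension of the other of dimension at most $p$.

Neither $l$ nor the dimensions of the $\Xi_i$ are bounded, and the $\Xi_i$ need not be control-affine. A system that can be linearized by static feedback transformations, prolongations and removals of integrators, in any order, has width at most one.

## 3. Main results: the sharp bound

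No rank assumption is made beyond $\operatorname{rk}\partial F/\partial u=2$. We start with the upper bound. At generic points, the inequality $\operatorname{ddiff}\leq n-2$ is contained in Gstöttner et al. (2020).

**Proposition 1.** *If a two-input system $\Xi$ with $n$ states is $x$-flat at $\mathbf x_0$, then $\operatorname{wd}(\Xi)\leq\operatorname{ddiff}(\Xi)\leq n-2$ at $\mathbf x_0$.*

The main result says that both inequalities can be equalities at the same time.

**Theorem 1.** *For every $n\geq4$, there is an analytic two-input control-affine system $\Sigma_n$, defined near $0\in\mathbb R^n$ and with $f(0)=0$, that is $x$-flat at the origin and satisfies there*
$$\operatorname{wd}(\Sigma_n)=\operatorname{ddiff}(\Sigma_n)=n-2 .$$

For odd $n$, giving up one unit yields examples that are explicit and globally flat. For $j\geq1$, consider
$$\Gamma_j:\qquad a^{(j+1)}=u_1,\qquad c^{(j+1)}=u_2,\qquad \dot\zeta=c\,\exp\big((ac)^{(j)}\big),$$
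with state $(\zeta,a,\dots,a^{(j)},c,\dots,c^{(j)})\in\mathbb R^n$, where $n=2j+3$.

**Theorem 2.** *The system $\Gamma_j$ is $x$-flat at every point. It has the flat output*
$$\varphi=\big(\zeta,\ a\exp(-(ac)^{(j)})\big),$$
*whose parametrization is defined and analytic everywhere. At the origin, $\operatorname{wd}(\Gamma_j)=\operatorname{ddiff}(\Gamma_j)=2j=n-3$.*

## 4. Discussion of the results

*4.1 Dimension five.* Wherever its regularity conditions hold, each normal form of NGR becomes static feedback linearizable after at most three prolongations of its first control. It therefore has width at most one there, even when its differential difference is three. The system $\Sigma_5$ has width three at the origin.

This does not contradict NGR, who assume that all ranks involved are constant. It identifies the part of their Proposition 1 that survives without that assumption. The bound $\operatorname{ddiff}\leq3$ survives. Linearizability by prolongations does not, and it is not restored by admitting all two-dimensional endogenous compensators and their removals.

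*4.2 Other values of the width.* By Definition 3, a prolongation does not change a width that is at least two. Prolonging $\Sigma_{p+2}$ thus shows that every $p$ with $2\leq p\leq n-2$ is the width of an $x$-flat control-affine system with $n$ states.

*4.3 The mechanism.* The flat output of $\Gamma_j$ comes from following the flow of $c\,\partial_c-a\,\partial_a$ for a time that depends on its first integral $ac$. The same device underlies the automorphism of Nagata (1972) and the non-elementary matrix of Cohn (1966).

To obtain a lower bound, we compare all equivalent systems with one fixed sequence of codistributions that is singular at the origin. The comparison assigns a direction to each system, and only a large step can change that direction. The picture behind this is the tree of rank-two lattices of Serre (1980), although we use no result about it. Filtrations of equivalent systems are also compared by Clelland et al. (2019).

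We then show that no flat output, of any order, has the same direction as the given system. For this we differentiate with respect to the highest derivatives of the flat output, as do Sluis (1993), Rouchon (1994) and Avanessoff and Pomet (2007).

Our results concern time-invariant endogenous transformations. We make no claim about other kinds of dynamic feedback.

## 5. Examples

*Example 5.1.* The system $\Gamma_1$ consists of two double integrators and one quadrature:
$$\ddot a=u_1,\qquad \ddot c=u_2,\qquad \dot\zeta=c\exp(a\dot c+c\dot a).$$
Where $c\neq0$, one prolongation of $v=cu_1+au_2+2\dot a\dot c$ makes $(\zeta,ac)$ a linearizing output. The line $cu_1+au_2=0$ in the control space has no limit at $a=c=0$. For $\Gamma_j$, a $j$-fold prolongation of $(ac)^{(j+1)}$ works in the same way where $c\neq0$, whereas the origin requires a single step of dimension $2j$.

*Example 5.2.* The system $\Sigma_5$ is best described through its flat output $(a,c)$. Put
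$$w=c^2+a^9,\qquad r=(ac)^6,\qquad \hat c_1=\frac{\dot w}{2c},\qquad \hat c_2=\frac{\ddot w-2\hat c_1^2}{2c}.$$
Let $P$ be a polynomial of degree $20$ with algebraically independent coefficients, and define $z_1,z_2,c_1,a_1$ by
$$\dot c=z_1-r\hat c_2+a^{12}\big(P(a,c,\dot w,z_1)+z_1\ddot w\big),\qquad \dot z_1=(1+\dot r)z_2,$$
$$c_1=z_1-rz_2,\qquad a_1=\frac{\dot w-2cc_1}{9a^8}.$$
These four functions are analytic at the origin, and the state of $\Sigma_5$ is $(a,a_1,c,c_1,z_2)$. At generic points, the coordinates $(c,w,\dot w,z_1,z_2)$ and the controls $(\dot c,\dot z_2)$ bring $\Sigma_5$ into the form $NF$ of NGR, for which two prolongations suffice.

## 6. Proofs

### 6.1 Proof of Proposition 1

The linear system $\varphi_i^{(s_i)}=v_i$ is an endogenous extension of $\Xi$ of dimension $s_1+s_2-n$. Hence $\operatorname{wd}\leq\operatorname{ddiff}$.

Let $\varphi=\varphi(x)$, and let $k$ be maximal such that some germ $\partial x_l/\partial\varphi_i^{(k)}$ is nonzero. At a nearby point where it does not vanish, the $3k+2$ functions $\varphi,\dots,\varphi^{(k)},\dot x_l,\dots,x_l^{(k)}$ are independent, because $x_l^{(h)}$ has order exactly $k+h$ in $\varphi$. They depend only on the $n+2k$ variables $x,u,\dots,u^{(k-1)}$. Thus $k\leq n-2$ and $s_1+s_2-n\leq n-2$. ∎

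### 6.2 An invariant of small steps

From now on we work at the origin of a system $\Sigma$ with $f(0)=0$, and we replace smooth germs by their Taylor series. Let $R$ be the ring of formal power series each of which involves finitely many of $x,u,\dot u,\dots$. Let $\mathfrak m$ be its maximal ideal, $K$ its field of fractions, and $\Omega$ the $K$-span of $dx,du,d\dot u,\dots$. Spans are over $K$ unless stated otherwise. Since the origin is an equilibrium, $D$ preserves $\mathfrak m$ and $\mathfrak m^2$. An equivalence identifies these objects with those of the other system, so all systems of a chain share them.

A form is *regular* if its coefficients lie in $R$. We call $h\in K$ a *function of* $h_1,\dots,h_l$ if $dh\in\operatorname{span}\{dh_i\}$. Such functions form a field. If the $dh_i$ are independent, the partial derivatives $\partial/\partial h_i$ preserve this field and commute.

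For a system $\Xi$ equivalent to $\Sigma$, with state $\tilde x$ and control $\tilde u$, put
$$X_N(\Xi)=\operatorname{span}\{d\tilde x,d\tilde u,\dots,d\tilde u^{(N-1)}\}.$$
These generators are regular and independent at the origin. We have $X_{N+1}=X_N+DX_N$ and $\bigcup_N X_N=\Omega$. If $\tilde\Xi$ is an endogenous extension of $\Xi$ of dimension $p$, then $X_N(\Xi)\subset X_N(\tilde\Xi)$, with codimension $p$.

In both theorems, $R$ has coordinates $a^{(k)},c^{(k)}$, $k\geq0$, together with $\zeta$ in the case of $\Gamma_j$. For $\Sigma_n$, omit $\zeta$ below. In both cases we will have an integer $j\geq1$ and a polynomial $w(a,c)\in\mathfrak m^2$ whose two partial derivatives are nonzero and coprime in $R$. Write $w_k=D^kw$ and, for $N\geq1$, put
$$\Psi_N=\operatorname{span}\{d\zeta,\ da^{(k)},\ dc^{(k)}:k<N\},\qquad W_N=\Psi_N\oplus\operatorname{span}\{dw_N,\dots,dw_{N+j-1}\}.$$
Another basis of $W_N$ consists of $d\zeta$, the $dc^{(k)}$ with $k<N$, and the $dw_k$ with $k<N+j$. Hence $W_{N+1}=W_N+DW_N$; for $\Gamma_j$ this uses $d\dot\zeta\in W_1$. So $D$ induces $K$-linear isomorphisms between the planes $W_N/W_{N-1}$, $N\geq2$. We identify them with a single plane $G$.

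For $\Xi$ equivalent to $\Sigma$, let $k$ be the smallest integer such that $X_N(\Xi)\subset W_{N+k}$ for large $N$. It exists, since an inclusion for one $N$ propagates to all larger $N$, and dimensions bound $k$ from below. Define
$$e(\Xi)=\dim W_{N+k}-\dim X_N(\Xi),\qquad \Lambda(\Xi)=\text{the image of }X_N(\Xi)\text{ in }W_{N+k}/W_{N+k-1}=G .$$
Both are independent of $N$ for large $N$, and $\Lambda(\Xi)\neq0$ by the minimality of $k$.

**Lemma 1.** *Every $\Xi$ equivalent to $\Sigma$ satisfies $e(\Xi)\geq j$.*

*Proof.* Let $\omega=\omega_0+\sum_{i=0}^{j-1}q_i\,dw_{N+i}$ be regular, with $\omega_0\in\Psi_N$ and $q_i\in K$. Its coefficients on $da^{(N+j-1)}$ and $dc^{(N+j-1)}$ are $q_{j-1}\,\partial w/\partial a$ and $q_{j-1}\,\partial w/\partial c$. By coprimality, $q_{j-1}\in R$. Subtracting that term and repeating shows that all $q_i$ lie in $R$ and that $\omega_0$ is regular.

Since $w_k\in\mathfrak m^2$, every $dw_k$ vanishes at the origin, so $\omega(0)=\omega_0(0)$. Thus $W_N$ contains at most $\dim\Psi_N=\dim W_N-j$ regular forms that are independent at the origin. ∎

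**Lemma 2.** *Let $\Xi$ be equivalent to $\Sigma$ and let $\tilde\Xi$ be an endogenous extension of $\Xi$ of dimension $p$. If $\Lambda(\Xi)+\Lambda(\tilde\Xi)=G$, then $p\geq e(\Xi)+e(\tilde\Xi)$.*

*Proof.* Write $X_N,k$ and $\tilde X_N,\tilde k$ for the data of the two systems, so that $k\leq\tilde k$. Fix a large $i_0$, and then take $N$ so large that $W_{i_0}\subset\tilde X_N$ and $N+k\geq i_0$.

For $i_0<i\leq N+k$, the space $\tilde X_N\cap W_i$ contains $X_{i-k}+\tilde X_{i-\tilde k}$, so it maps onto $W_i/W_{i-1}$. Hence $W_{N+k}\subset\tilde X_N$. For $N+k<i\leq N+\tilde k$, it contains $\tilde X_{i-\tilde k}$, so its image in $W_i/W_{i-1}$ is nonzero. Therefore
$$\dim\tilde X_N\geq\dim W_{N+k}+(\tilde k-k)=\dim W_{N+\tilde k}-(\tilde k-k).$$
This gives both $p\geq e(\Xi)+\tilde k-k$ and $\tilde k-k\geq e(\tilde\Xi)$. ∎

Taking $\tilde\Xi=\Xi$ and using Lemma 1, we see that $\Lambda(\Xi)$ is always a line.

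By $(Br)$ we denote any linear system $\varphi_1^{(s)}=v_1$, $\varphi_2^{(s)}=v_2$, with two chains of equal length, that is equivalent to $\Sigma$. The *order* of a nonconstant $h\in K$ is that of the highest derivative of $\varphi$ on which $h$ depends. Applying $D$ raises the order by exactly one.

**Lemma 3.** *Let $\rho$ be the largest order of $\zeta,c,w_0,\dots,w_j$. If $dz\in W_2$ and the class of $dz$ in $G$ spans $\Lambda(Br)$, then $z$ has order at most $\rho$.*

*Proof.* The spaces $\Phi_N=\operatorname{span}\{d\varphi^{(i)}:i<N\}$ are the $X_N(Br)$ up to a shift of the index, and $W_N\subset\Phi_{N+\rho}$. Let $k$ be minimal with $\Phi_{N+\rho}\subset W_{N+k}$ for large $N$. Since $e(Br)>0$, we have $k\geq1$. The image of $\Phi_{N+\rho+1-k}$ in $W_{N+1}/W_N$ is $\Lambda(Br)$. Hence
$$dz^{(N-1)}\in W_N+\Phi_{N+\rho+1-k}\subset\Phi_{N+\rho},$$
so $z^{(N-1)}$ has order at most $N-1+\rho$. ∎

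**Lemma 4.** *Suppose that $\Lambda(Br)\neq\Lambda(\Sigma)$ for every $(Br)$. Suppose also that, for some $\bar j\geq j$, we have $e(\Xi)\geq\bar j$ whenever $\Lambda(\Xi)=\Lambda(\Sigma)$. Then $\operatorname{wd}(\Sigma)\geq j+\bar j$.*

*Proof.* Continue a chain as in Definition 3 by steps of dimension at most one until it ends at some $(Br)$. There are then two consecutive systems, exactly one of which has $\Lambda=\Lambda(\Sigma)$. By Lemmas 1 and 2, the step between them has dimension at least $j+\bar j\geq2$. It therefore belongs to the original chain. ∎

### 6.3 Proof of Theorem 2

Take $w=ac$. Then
$$w=\dot\varphi_1\varphi_2,\qquad \zeta=\varphi_1,\qquad c=\dot\varphi_1\exp(-w_j),\qquad a=\varphi_2\exp(w_j).$$
These formulas prove global flatness. They give $s_1\leq2j+2$ and $s_2\leq2j+1$, so $\operatorname{wd}\leq\operatorname{ddiff}\leq2j$.

The line $\Lambda(\Gamma_j)$ is spanned by the class of $d\dot c$. Suppose that it equals $\Lambda(Br)$, and let $\varphi$ now denote the flat output of $(Br)$. By Lemma 3, $\dot c$ has order at most $\rho$. So have $\dot\zeta=c\exp(w_j)$ and $w_1,\dots,w_j$. Hence $\zeta,c,w_0,\dots,w_{j-1}$ have order less than $\rho$, and $w_j$ has order $\rho$.

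Choose $\xi=\partial/\partial\varphi_i^{(\rho)}$ with $\xi w_j\neq0$. Both $\dot\zeta$ and $w_j=\dot w_{j-1}$ are affine in $\varphi^{(\rho)}$. Therefore
$$0=\xi^2\dot\zeta=c\exp(w_j)\,(\xi w_j)^2,$$
which is impossible in the field $K$. Lemma 4, with $\bar j=j$, gives $\operatorname{wd}(\Gamma_j)\geq2j$. ∎

### 6.4 Construction of $\Sigma_n$

Write $n-2=j+\bar j$, with $j\geq1$ and $\bar j\in\{j,j+1\}$. Let $\mathcal O$ be the ring of analytic germs at $0$ in finitely many of the independent variables $a^{(k)},c^{(k)}$. Congruences below are in $\mathcal O$. Put
$$L=j^2+2,\qquad M=(2j+1)L,\qquad B=M+L,\qquad w=c^2+a^M,$$
$$r=0\ \text{ if $n$ is even},\qquad r=(ac)^{2L}\ \text{ if $n$ is odd},$$
with $r^0=1$ in both cases. Notice that $r^{j+1}\equiv0 \bmod a^B$.

Define $\hat c_0=c$, and define $\hat c_k$ for $k\geq1$ by $\sum_{l=0}^k\binom kl\hat c_l\hat c_{k-l}=w_k$. By induction,
$$\hat c_k\in c^{1-2k}\,\mathbb Q[c,w_1,\dots,w_k],\qquad \hat c_k-c^{(k)}\in a^{M-k}\mathcal O[1/c],$$
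and $\hat c_k-w_k/(2c)$ does not involve $w_k$. Since $L\geq j+2$, for $k\leq j+1$ the products $r\hat c_k$ and $\dot r\hat c_k$ lie in $a^2\mathcal O$ and satisfy
$$r\hat c_k\equiv rc^{(k)},\qquad \dot r\hat c_k\equiv\dot rc^{(k)}\mod a^B.\tag{1}$$

Let $\kappa=j+3$. Let $P$ be a real polynomial of degree $5\kappa$ in $\kappa$ variables whose $\binom{6\kappa}{\kappa}$ coefficients are algebraically independent over $\mathbb Q$. By the implicit function theorem, the equation
$$\dot c=z_1-\sum_{i=1}^jr^i\hat c_{i+1}+a^B\big(P(a,c,w_1,\dots,w_j,z_1)+z_1w_{j+1}\big)\tag{2}$$
defines $z_1\in\mathcal O$ with $z_1(0)=0$. For $1\leq k\leq j$, define $z_{k+1}\in\mathcal O$ by
$$\dot z_k=z_{k+1}+\dot r\mu_k,\qquad \mu_k=(j+1-k)z_{k+1}-\sum_{l=0}^{j-k-1}(j-k-l)\,r^l\hat c_{k+1+l}.\tag{3}$$
This is possible because $1+(j+1-k)\dot r$ is a unit. We have $z_k\equiv c^{(k)}$ modulo $\mathfrak m^2$.

Put $c_0=c$ and $c_k=z_k-rz_{k+1}$ for $1\leq k\leq j$. Let $Q_k$ be the polynomial with $w_k=Q_k(a,\dots,a^{(k)},c,\dots,c^{(k)})$. Put $a_0=a$, and define $a_1,\dots,a_j\in\mathcal O[1/a]$ successively by
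$$Q_k(a_0,\dots,a_k,c_0,\dots,c_k)=w_k.\tag{4}$$

**Lemma 5.** *For $1\leq k\leq j$, we have $a_k\in\mathcal O$ and*
$$c_k\equiv c^{(k)} \bmod a^{B-k+1},\qquad a_k\equiv a^{(k)} \bmod a^{L-kj}.$$

*Proof.* By (1) and (2), $z_1\equiv\sum_{i=0}^jr^ic^{(i+1)} \bmod a^B$. Differentiating, and using (3) with $k=1$ together with (1), we get
$$(1+j\dot r)z_2\equiv(1+j\dot r)\sum_{l=0}^{j-1}r^lc^{(l+2)}+r^jc^{(j+2)}\mod a^{B-1}.$$
Multiplying by $r/(1+j\dot r)$ gives $c_1\equiv\dot c \bmod a^B$.

For $1\leq k<j$, we have $\mu_k-r\mu_{k+1}-z_{k+1}=(j-k)(c_{k+1}-\hat c_{k+1})$. Hence
$$\dot c_k=c_{k+1}+(j-k)\,\dot r\,(c_{k+1}-\hat c_{k+1}).$$
By (1), $D(c_k-c^{(k)})$ is therefore congruent modulo $a^B$ to a unit times $c_{k+1}-c^{(k+1)}$. The first congruence follows by induction.

The left-hand side of (4) is the sum of $Ma^{M-1}a_k$, of $a^{M-k}$ times a polynomial in $a_0,\dots,a_{k-1}$, and of a polynomial in $c_0,\dots,c_k$. Subtracting the identity that defines $Q_k$ and using induction on $k$, we obtain
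$$a^{M-1}(a_k-a^{(k)})\in a^{M-k+L-(k-1)j}\mathcal O+a^{B-j+1}\mathcal O\subset a^{M-1+L-kj}\mathcal O .$$
This proves the remaining claims. ∎

Let $x$ consist of $a_0,\dots,a_j,c_0,\dots,c_j$ and, if $n$ is odd, of $z_{j+1}$. Put $u=(\dot a_j,\dot z_{\bar j})$. Since $L-j^2=2$, Lemma 5 shows that the linear parts of $x,u,\dot u,\dots$ are exactly the variables $a^{(k)},c^{(k)}$, each occurring once. These functions are thus independent at the origin.

**Lemma 6.** *The functions $x,u$ satisfy an analytic control-affine system $\Sigma_n$ with $f(0)=0$. It is $x$-flat at the origin, with flat output $(a,c)$.*

*Proof.* The $n$ independent functions $x$ are rational in the $n$ functions
$$z=(a,c,w_1,\dots,w_j,z_1,\dots,z_{\bar j}),$$
so $\operatorname{span}\{dx\}=\operatorname{span}\{dz\}$. Equations (2), (3) and $Ma^{M-1}\dot a=w_1-2c\dot c$ give
$$\dot z=\tilde f(z)+\tilde g_1(z)\,w_{j+1}+\tilde g_2(z)\,\dot z_{\bar j},\tag{5}$$
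with rational $\tilde f,\tilde g_1,\tilde g_2$. Thus $\operatorname{span}\{dx,d\dot x\}$ has dimension at most $n+2$, and so it equals $\operatorname{span}\{dx,du\}$. Since $(x,u)$ can be completed to analytic coordinates at the origin, $\dot x=F(x,u)$ and $z=Z(x)$ with $F$ and $Z$ analytic, and $F(0,0)=0$.

For generic $x$, the map $Z$ is a local diffeomorphism, and (5) shows that $F(x,\cdot)$ takes its values in an affine plane. Two components of $F$ are $u_1$ and $u_2$. Hence $F$ has rank two in $u$, and it is affine in $u$ for generic $x$, thus for all $x$. Finally, $a$ and $c$ are components of $x$, while $x$ and $u$ are analytic functions of their derivatives by construction. ∎

Section 6.2 now applies, with $w=c^2+a^M$. Put $v=w_{j+1}$. Equation (2) reads
$$\dot c=A+\ell v,\qquad \ell=a^Bz_1-\frac{r^j}{2c}\in\mathcal O,\tag{6}$$
where $A$ is a function of $\tilde\tau=(a,c,w_1,\dots,w_j,z_1)$. Equivalently, $A$ is a function of
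$$\tau=(w_0,\dots,w_j,c,\ell).$$
The forms $dc$, $dw_k$ and $d\ell^{(k)}$, $k\geq0$, are a basis of $\Omega$.

By (3), $dz_k\in W_{k+1}$, and the class of $dz_k$ in $G$ is a nonzero multiple of that of $dz_1$. Therefore $\Lambda(\Sigma_n)$ is spanned by the class of $dz_1$ or, by (6), by that of $d\dot c-\ell\,dv$.

### 6.5 No flat output has the direction of $\Sigma_n$

**Lemma 7.** *For every $(Br)$ equivalent to $\Sigma_n$, we have $\Lambda(Br)\neq\Lambda(\Sigma_n)$.*

*Proof.* Suppose the contrary, and write $y=w_j$, so that $\dot y=v$. By Lemma 3 applied to $z_1$, all components of $\tau$ have order at most $\rho$. Hence $w_0,\dots,w_{j-1}$ have order less than $\rho$. Differentiating (6) with respect to $\varphi_i^{(\rho+1)}$ gives
$$\partial c/\partial\varphi_i^{(\rho)}=\ell\,\partial y/\partial\varphi_i^{(\rho)},$$
so $y$ must have order $\rho$.

Fix an index $i$ for which $b=\partial y/\partial\varphi_i^{(\rho)}\neq0$, and put $\xi_k=\partial/\partial\varphi_i^{(\rho+k)}$. The $\xi_k$ commute and $[\xi_k,D]=\xi_{k-1}$. Since $b=\xi_{-1}w_{j-1}$, we have $\xi_0b=0$. Call $h\in K$ *low* if $\xi_kh=0$ for all $k>0$. Low functions form a field that is stable under $\xi_0$ and $\xi_{-1}$. Put
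$$\partial=\xi_0/b,\qquad S=\big(\xi_{-1}-(\xi_{-1}y)\partial\big)/b,\qquad E=D-v\partial .$$
Then $\partial y=1$ and $Sy=Ey=0$. Both $[\partial,E]-S$ and $[\partial,S]$ are multiples of $\partial$ that annihilate $y$, so they vanish.

We have $\partial c=\ell$ and $Ec=A$. The low functions $\theta_k=\partial^kc$ therefore satisfy
$$E\theta_k+k\,S\theta_{k-1}=\partial^kA,\qquad k\geq1.\tag{7}$$

Let $K_\sigma$ be the field of functions of $\tau$ and of $y^{(k)},\ell^{(k)}$, $k\leq\sigma$. Put $\lambda=\theta_2=\partial\ell$, and let $\sigma$ be minimal with $\lambda\in K_\sigma$. On $K_0$ we have $\partial=\partial_y+\ell\partial_c+\lambda\partial_\ell$, where subscripts denote partial derivatives in the variables $\tau$. Thus (7) with $k=2$ becomes
$$\nu\theta_3=\dot\lambda+2S\ell-T,\qquad \nu=v+A_\ell\neq0,\tag{8}$$
where $T$ is a polynomial in $\lambda$ with coefficients in $K_0$. We now exclude every value of $\sigma$.

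*Case $\sigma\geq2$.* Put $\varepsilon_k=d\ell^{(k)}-\lambda\,dy^{(k)}$ for $k\geq1$. For low $h$, we have $\xi_lh^{(k)}=0$ if $l>k$, and
$$\xi_kh^{(k)}=\xi_0h,\qquad \xi_{k-1}h^{(k)}=kD\xi_0h+\xi_{-1}h.$$
Hence
$$dy^{(k)}(\xi_k)=b,\qquad \varepsilon_k(\xi_l)=0\ \text{ for }l\geq k,\qquad \varepsilon_k(\xi_{k-1})=b\,(k\dot\lambda+S\ell).$$

Modulo $d\tau$, expand $d\lambda$ in the forms $\varepsilon_k$ and $dy^{(k)}$, $1\leq k\leq\sigma$. The coefficients lie in $K_\sigma$. Since $\lambda$ is low, evaluation on $\xi_\sigma$ shows that $dy^{(\sigma)}$ is absent. So $\varepsilon_\sigma$ is present, and evaluation on $\xi_{\sigma-1}$ gives
$$H:=\sigma\dot\lambda+S\ell\in K_\sigma .$$
On the other hand, $\dot\lambda\notin K_\sigma$. As $S\ell$ is low, $\xi_1H=\sigma b\theta_3$ and $\xi_kH=0$ for $k\geq2$. Write, with coefficients in $K_\sigma$,
$$dH=\sum_{k=1}^{\sigma-1}\alpha_k\varepsilon_k+\sum_{k=1}^{\sigma}\beta_k\,dy^{(k)}\mod d\tau,\ d\lambda,$$
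and put $\alpha_k=0$ for $k\geq\sigma$. Evaluating successively on $\xi_k$, for $k=\sigma,\dots,2$, gives
$$\alpha_{k+1}\big((k+1-\sigma)\dot\lambda+H\big)+\beta_k=0,$$
whence $\alpha_{k+1}=\beta_k=0$. Evaluation on $\xi_1$, and equation (8), now give
$$\sigma\theta_3=\alpha_2\big((2-\sigma)\dot\lambda+H\big)+\beta_1,\qquad \nu\theta_3=(1-2\sigma)\dot\lambda+2H-T.$$
Comparing the coefficients of $\dot\lambda$ and of $1$ over $K_\sigma$, we find that $\sigma\geq3$ and
$$\alpha_2=\frac{\chi}{\nu},\qquad \beta_1=\frac{(2\sigma-\chi)H-\sigma T}{\nu},\qquad\text{where }\ \chi=\frac{\sigma(2\sigma-1)}{\sigma-2}=2\sigma+3+\frac6{\sigma-2}.$$

Use $\lambda$ in place of $\ell^{(\sigma)}$ as a coordinate for $K_\sigma$. The expansion of $dH$ gives $\alpha_2=\partial_{\ddot\ell}H$ and $\beta_1=(\partial_v+\lambda\partial_{\dot\ell})H$. Equality of mixed derivatives yields
$$\frac{(2\sigma-\chi)\chi}{\nu^2}=\partial_{\ddot\ell}\beta_1=(\partial_v+\lambda\partial_{\dot\ell})\alpha_2=-\frac{\chi}{\nu^2}.$$
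Thus $\chi=2\sigma+1$, a contradiction.

*Case $\sigma=1$.* Let $V=\operatorname{span}\{dw_0,\dots,dw_j,\ d\theta_k:k\geq0\}$. This space is finite-dimensional, because the $\theta_k$ involve only the finitely many derivatives of $\varphi$ that occur in $c$ and $b$. The field $K_V=\{h:dh\in V\}$ contains $K_0$ and is stable under $\partial$.

The forms in $\operatorname{span}\{d\tau,dv,d\dot\ell\}$ that annihilate $\xi_1$ are exactly those in $\operatorname{span}\{d\tau,d\lambda\}$. The function $E\ell=\dot\ell-v\lambda$ lies in $K_1$ and is annihilated by $\xi_1$, so $E\ell\in K_V$. By (7), $Sc\in K_V$. Then all $S\theta_k=\partial^kSc$ lie in $K_V$, and by (7) so do all $E\theta_k$.

It follows that $DV\subset V+K\,dv$. For every $N$, the $2N+2$ independent forms $dy^{(k)},d\ell^{(k)}$, $k\leq N$, thus lie in $V+\operatorname{span}\{dv,\dots,dv^{(N-1)}\}$. This space has dimension at most $\dim V+N$, which is a contradiction for large $N$.

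*Case $\sigma=0$.* Now $\partial$ preserves $K_0$, and $\eta=E\ell=\dot\ell-v\lambda\notin K_0$. Put $E_0=\sum_{k<j}w_{k+1}\partial_{w_k}+A\partial_c$. For $h\in K_0$,
$$Eh=E_0h+\eta h_\ell,\qquad Sh=h_{w_{j-1}}+h_c\,Sc+h_\ell\,S\ell .$$
By (7) with $k=1,2$, we have $Sc=\partial A-\eta$ and $2S\ell=\partial^2A-E_0\lambda-\eta\lambda_\ell$. Substitute these in (7) with $k=3$, which reads $E\partial\lambda+3S\lambda=\partial^3A$. Comparing the coefficients of $\eta$ and of $1$ over $K_0$ gives
$$(\partial\lambda)_\ell=3\lambda_c+\tfrac32\lambda_\ell^2,\tag{9}$$
$$\partial^3A=E_0\partial\lambda+3\lambda_{w_{j-1}}+3\lambda_c\,\partial A+\tfrac32\lambda_\ell\,(\partial^2A-E_0\lambda).\tag{10}$$

Equation (9) expresses $\lambda_{y\ell}$ as a polynomial over $\mathbb Q$ in $\tau$ and in partial derivatives of $\lambda$ of order at most two that contain no differentiation in $y$. Equation (10) expresses $A_{yyy}$ as a polynomial over $\mathbb Q$ in $\tau$, in partial derivatives of $\lambda$ of order at most two, and in partial derivatives of $A$ of order at most three that contain at most two differentiations in $y$.

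Differentiate these equations and use induction on the number of differentiations in $y$. All partial derivatives of $\lambda$ and $A$ of order at most $5\kappa$ then lie in the field generated over $\mathbb Q$ by $\tau$ and by the following ones among them:

- the derivatives of $\lambda$ that do not involve both $y$ and $\ell$;
- the derivatives of $A$ that involve $y$ at most twice.

With $C=\binom{6\kappa-1}{\kappa-1}$, there are at most $2C$ of the first kind and $3C$ of the second. Moreover, the components of $\tau$ lie in $\mathbb Q(\tilde\tau)$. Let $\mathcal F$ be the field generated over $\mathbb Q$ by $\tilde\tau$ and the partial derivatives of $A$ of order at most $5\kappa$. Its transcendence degree is therefore at most $\kappa+5C$.

By (2), $A-a^BP(\tilde\tau)\in\mathbb Q(\tilde\tau)$. By the chain rule, $\mathcal F$ contains all partial derivatives of $P$ evaluated at $\tilde\tau$. By Taylor's formula, it contains the coefficients of $P$. These are $\binom{6\kappa}{\kappa}=6C$ algebraically independent numbers. Since $C>\kappa$, this is a contradiction. ∎

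### 6.6 Proof of Theorem 1

By Lemma 6 and Proposition 1, $\operatorname{wd}(\Sigma_n)\leq\operatorname{ddiff}(\Sigma_n)\leq n-2$. By Lemmas 4 and 7, it remains to show that $\Lambda(\Xi)=\Lambda(\Sigma_n)$ implies $e(\Xi)\geq\bar j$. For even $n$, this is Lemma 1.

Let $n$ be odd, let $\Lambda(\Xi)=\Lambda(\Sigma_n)$, and let $k$ be as in the definition of $e(\Xi)$. For large $N$,
$$X_{N+1-k}(\Xi)\subset W_N+K\,\big(dc^{(N)}-\ell\,dw_{N+j}\big).$$
A regular form in the right-hand side can be written as
$$\omega=\omega_0+q\,dc^{(N)}+\sum_{i=0}^jq_i\,dw_{N+i},\qquad \omega_0\in\Psi_N,\quad q_j=-\ell q.$$
As in Lemma 1, $q_j,\dots,q_1\in R$, and subtracting the corresponding terms does not change $\omega(0)$. The remainder is regular. Its coefficients on $dc^{(N)}$ and $da^{(N)}$ are
$$\alpha=q+2cq_0\in R,\qquad \beta=Ma^{M-1}q_0\in R.$$
Consequently,
$$2c\,\ell\,\beta=Ma^{M-1}(q_j+\ell\alpha).$$
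By (6), the highest power of $a$ dividing $\ell$ is $a^{2jL}=a^{M-L}$, and $L>1$. Hence $a$ divides $\beta$, and $\beta(0)=0$.

Thus $\omega(0)$ lies in the real span of $dc^{(N)}$ and the $2N$ generators of $\Psi_N$. It follows that
$$\dim X_{N+1-k}(\Xi)\leq2N+1=\dim W_{N+1}-(j+1),$$
that is, $e(\Xi)\geq j+1=\bar j$. Lemma 4 gives $\operatorname{wd}(\Sigma_n)\geq j+\bar j=n-2$. ∎
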